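# MODEL-FREE VARIABLE SELECTION WITH QUANTILE GRADIENTS: A PHASE TRANSITION AT CARLEMAN'S CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* In model-free variable selection, a variable is informative if some conditional quantile function has a nonzero derivative with respect to it. We ask how the tails of the noise affect the number of observations needed to find $s$ such variables among $p$. The design is uniform, the quantile functions have bounded Hessians, and each informative gradient is bounded away from zero. For sub-exponential noise, the logarithm of the minimax sample size is shown to be of exact order $s^{1/3}\log s+\log\log p$. When the moment bounds on the noise violate Carleman's condition, the exact order is $(s\log s)^{1/2}+\log\log p$. For moment bounds of regular growth, the exponent of $s$ is $1/3$ if Carleman's condition holds and $1/2$ otherwise. In both regimes, the informative variables can be recovered from samples too small for consistent estimation of the quantile functions.

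*Key words and phrases:* Conditional independence, learning gradients, minimax sample size, moment problem, quantile regression, variable selection.

## 1. Introduction

A covariate may change the spread or the shape of a response while leaving its mean untouched. A selection method that is to preserve the whole conditional distribution must find such covariates, and it is important to know how much data this requires.

One line of work identifies informative variables through gradients. Ye and Xie (2012) and Yang, Lv and Wang (2016) considered the mean function. He, Wang and Lv (2018) passed to the conditional distribution by examining the gradients of many quantile functions at once. Among their assumptions are a bound on the spectral norm of every quantile Hessian and a nonvanishing gradient for every informative variable. They worked in fixed dimension, and raised the case of diverging dimension. He, Wang and Lv (2021) and Chen, He and Wang (2021) developed scalable kernel methods for the mean and for the conditional distribution, respectively. Guarantees of this kind involve kernel norms of the unknown functions, whose growth with the number of informative variables is hard to quantify.

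Another line of work studies information-theoretic limits. For mean regression under a first-order Sobolev condition, Comminges and Dalalyan (2012) showed that finding $s$ variables among $p$ requires $\log n$ to be of order $s+\log\log p$. Conditional independence cannot be tested without regularity conditions (Shah and Peters (2020)), and minimax rates under smoothness are available in low dimension (Neykov, Balakrishnan and Wasserman (2021)). Wang et al. (2008) showed, in one dimension, that a rough mean function can conceal the variance function. None of these results determines the cost of selection for the conditional distribution as $s$ grows.

We determine this cost, and find that it is governed by the classical moment problem. Let $M_j$ bound the conditional $L^j$ norm of the noise, and let $n^*$ be the minimax sample size for exact recovery. Then

$$
\log n^*\asymp \log\log p+
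\begin{cases}
s^{1/3}\log s, & \text{if } M_j=O(j),\\[2pt]
(s\log s)^{1/2}, & \text{if } \sum_j M_j^{-1}<\infty .
\end{cases}
$$

Thus bounded noise and exponential tails have the same order of difficulty, while the tail $\exp(-t^{0.99})$ is as hard as noise with only three moments. To our knowledge, no such transition has been described for variable selection.

Several ingredients come from earlier work. Families of transformed responses were used in dimension reduction by Yin and Li (2011). Our estimate for characteristic functions is a version of the second-order Poincaré inequality (Chatterjee (2009); Nourdin, Peccati and Reinert (2009)). Disguising a random mean function as noise is the device of Wang et al. (2008). The new steps are an estimate with small *relative* error for Laplace transforms, and two perturbations of the noise that are erased exactly by a smooth mean function.

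Section 2 describes the problem and the selection method. Section 3 states the upper and lower bounds, Section 4 gives examples, and Section 5 is a summary. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Informative variables and conditional quantiles

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X=(X^1,\dots,X^p)$ is uniform on $[0,1]^p$. Let $Q_\tau(x)$ be the conditional $\tau$-quantile of $Y$, and let $g^l_\tau=\partial Q_\tau/\partial x^l$. Following He, Wang and Lv (2018), the true active set is

$$
\mathcal A^*=\{l: g^l_\tau\not\equiv0\ \text{for some }\tau\in(0,1)\}.
$$

If $l\notin\mathcal A^*$, then $X^l$ is independent of $(X^{-l},Y)$. Write $m(x)=\int_0^1Q_\tau(x)\,d\tau$ for the mean function and $\varepsilon=Y-m(X)$ for the noise. The law of $\varepsilon$ may depend on $X$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L^q$ norm, and $E_l$ denotes integration over the $l$-th coordinate. Let $\Phi$ be the standard normal distribution function. The orthonormal Hermite polynomials in $z^j=\Phi^{-1}(x^j)$ form a basis $\{H_\alpha\}$ of $L^2([0,1]^p)$. The degree of $H_\alpha$ is $|\alpha|=\sum_j\alpha_j$, and we write $f_\alpha=E(fH_\alpha)$.

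### 2.2. Proposed formulation

Given $s$ and a constant $L>0$, let $\mathcal F$ consist of the functions on the cube that depend on at most $s$ coordinates, and whose gradient is $L$-Lipschitz and bounded in norm by $L\sqrt s$. For $\widehat m\in\mathcal F$ and a transformation $\psi$, put

$$
\theta_{l,\alpha,\psi}=E\big[H_\alpha(X)\,\psi\{Y-E_l\widehat m(X)\}\big],\qquad \alpha_l\ge1. \tag{2.1}
$$

These coefficients vanish when $l\notin\mathcal A^*$, whatever $\widehat m$ is. We choose $\widehat m$ to match $m$ up to degree $K$, and test the coefficients with $|\alpha|\le K$.

The reason for the two rates can be described informally. The unmatched part of $m$ has variance $v\lesssim s/K^2$. Once $K\gg s^{1/3}$, it acts as an additional, nearly independent, Gaussian noise. This noise multiplies characteristic functions by $e^{-t^2v/2}$, and the approximation has a polynomially small additive error. Trigonometric transformations therefore work when $v\lesssim\log s$, that is, when $K\gtrsim(s/\log s)^{1/2}$. For Laplace transforms the error is relative, so a large $v$ does no harm. Such transformations, however, see the noise only through its moments.

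### 2.3. Selection algorithm

**Algorithm 1**

**given** a degree $K$, the threshold $\Delta=s^{-K}$, and a finite set $\Psi$ of transformations.

1. From the first half of the sample, compute median-of-means estimates $\widetilde m_\alpha$ of $m_\alpha$ for $|\alpha|\le K$. Use the variables $Y_i$ for $\alpha=0$, and $(Y_{2i}-Y_{2i-1})H_\alpha(X_{2i})$ otherwise.
2. In a fixed sequence that is uniformly dense in $\mathcal F$, take the first $\widehat m$ with $\max_{|\alpha|\le K}|\widehat m_\alpha-\widetilde m_\alpha|\le2\Delta$. If there is none, take $\widehat m=0$.
3. From the second half, compute median-of-means estimates $\widehat\theta_{l,\alpha,\psi}$ of (2.1) for $|\alpha|\le K$ and $\psi\in\Psi$.

**return** $\widehat{\mathcal A}=\{l:\max_{\alpha,\psi}|\widehat\theta_{l,\alpha,\psi}|>\Delta\}$.

It matters that $\widehat m$ belongs to $\mathcal F$, since a truncated Hermite series need not have a bounded Hessian. The algorithm serves to establish the statistical limit, and no claim of computational efficiency is made.

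## 3. Asymptotic Results

Fix $L,\kappa>0$ and a sequence $1\le M_1\le M_2\le\cdots\le\infty$ with $M_3<\infty$. These do not vary with $s$ or $p$.

**Assumption 1.** *For every $\tau\in(0,1)$, $\nabla Q_\tau$ is $L$-Lipschitz on the cube, and $\sup_x|\nabla Q_\tau(x)|\le L\sqrt s$.*

**Assumption 2.** *$|\mathcal A^*|\le s$, and $\int_0^1\|g_\tau^l\|_2^2\,d\tau\ge\kappa^2$ for every $l\in\mathcal A^*$.*

**Assumption 3.** *$E(|\varepsilon|^j\mid X=x)\le M_j^j$ for every $x$ and every integer $j\ge1$.*

The first part of Assumption 1 is the Hessian bound of He, Wang and Lv (2018), understood almost everywhere. The second part allows all $s$ partial derivatives to be of order one. Assumption 2 is a quantitative form of their signal condition. Assumption 3 describes the tails. With $1/\infty=0$, *Carleman's condition* is

$$
\sum_{j\ge1}M_j^{-1}=\infty. \tag{3.1}
$$

Let $n^*(p,s)$ be the least $n$ for which some selector recovers $\mathcal A^*$ with probability at least $2/3$ under every distribution satisfying Assumptions 1–3.

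Put $\omega_s=\max_{j\le s}M_j/j$ and $\psi_\lambda(y)=\sum_{j=0}^K(\lambda y)^j/j!$. We use two tunings of Algorithm 1:

- **Fourier:** $K=\lceil C_0(s/\log s)^{1/2}\rceil$ and $\Psi=\{y,\ \cos(t_iy),\ \sin(t_iy):i\le J\}$.
- **Laplace:** $K=\lceil C_0\omega_s^{C_0}s^{1/3}\rceil$ and $\Psi=\{y,\ \psi_{\lambda_i}(y):i\le J\}$.

The numbers $C_0$, $J$, $t_i$ and $\lambda_i$ are specified in the Appendix. All constants below depend only on $L$, $\kappa$ and $(M_j)$.

**Theorem 1.** *There are constants $C$ and $s_0$ such that the following holds under Assumptions 1–3, for $s_0\le s\le p$ and $0<\delta<1/2$.*

*(i) The Fourier tuning gives $P(\widehat{\mathcal A}=\mathcal A^*)\ge1-\delta$ whenever*
$$n\ge\exp\{C(s\log s)^{1/2}\}\log(p/\delta).$$

*(ii) Suppose (3.1) holds. Use the Laplace tuning if its degree is at most $\sqrt s$, and the Fourier tuning otherwise. Then $P(\widehat{\mathcal A}=\mathcal A^*)\ge1-\delta$ whenever*
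$$n\ge\exp(C\omega_s^{C}s^{1/3}\log s)\log(p/\delta).$$

Theorem 1 needs no conditional density, no continuity in $\tau$, and no bound on a kernel norm. The next result applies to every selection method.

**Theorem 2.** *There are positive constants $\kappa_0$, $c$ and $s_0$, depending only on $L$ and $(M_j)$, such that the following holds for $\kappa\le\kappa_0$ and $s_0\le s\le p$.*

*(i) $n^*(p,s)\ge\max\{\exp(cs^{1/3}\log s),\ \log_2(2p/3)\}$.*

*(ii) If (3.1) fails, then $n^*(p,s)\ge\exp\{c(s\log s)^{1/2}\}$.*

The two bounds in $s$ hold even when $s-1$ informative variables are revealed and only one candidate remains to be tested. In part (i), the noise is bounded and the candidate has no effect on the mean.

**Corollary 1.** *Let $\kappa\le\kappa_0$ and $s_0\le s\le p$.*

*(i) If $M_j=O(j)$, then $\log n^*(p,s)\asymp s^{1/3}\log s+\log\log p$.*

*(ii) If (3.1) fails, then $\log n^*(p,s)\asymp(s\log s)^{1/2}+\log\log p$.*

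*(iii) If $\log M_j/\log j$ has a limit in $[0,\infty]$, then*

$$
\lim_{s\to\infty}\frac{\log\log n^*(s,s)}{\log s}=
\begin{cases}1/3,&\text{if (3.1) holds},\\ 1/2,&\text{otherwise}.\end{cases}
$$

Parts (i) and (ii) follow directly from the theorems. In part (iii), condition (3.1) forces the limit of $\log M_j/\log j$ to be at most one, so that $\omega_s=s^{o(1)}$.

## 4. Examples

### 4.1. Tail classes

**Example 1.** The bounds $M_j=j^{1/a}$ correspond, up to scale, to tails $\exp(-t^a)$. Take $p=n$. By Corollary 1, the largest number of informative variables that can be recovered is of order

$$
\Big(\frac{\log n}{\log\log n}\Big)^3\quad\text{if }a\ge1,
\qquad
\frac{(\log n)^2}{\log\log n}\quad\text{if }0<a<1.
$$

The second order also applies to lognormal-type moment bounds, and to a bound on the third moment alone.

**Example 2.** Let $M_j=j\{\log(e+j)\}^a$ with $a>0$. These bounds do not guarantee a moment generating function. Nevertheless, the exponent is $1/3$ for $a\le1$, and it is $1/2$ for $a>1$. The transition thus occurs at Carleman's condition, and not at exponential integrability.

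### 4.2. The role of the mean function

If $m$ were known, there would be no transition. Every variable on which $m$ depends could be selected at once. For any other informative variable, Lemma 2 provides a Hermite coefficient of $E(e^{it\varepsilon}\mid X)$ that involves this variable, has bounded degree, and has modulus at least $s^{-C}$. Hence $s^{O(1)}\log p$ observations would suffice for any tails.

On the other hand, selection is cheaper than estimation of $m$. Take $G$ from Lemma 3, with $d=s$ and the largest permitted $k$. Let $Y=c\{\sum_{j\le s}X^j+G+U\}$, with $U$ independent and uniform on $(-1,1)$. Assumptions 1–3 hold for small $c$ and $\kappa\le c$. If $n+1\le s^{k/5}$, the value of $G$ at a new point is nearly standard normal, and nearly independent of that point and the data. Uniformly consistent estimation of $m$, or of any $Q_\tau$, therefore requires $\log n\gtrsim\sqrt s\log s$. This exceeds both orders in $s$ in Corollary 1.

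## 5. Summary

With bounded quantile Hessians, the cost of model-free variable selection is a stretched exponential in the number of informative variables, and Carleman's condition decides the exponent. The lower bounds apply to any family of designs that contains the uniform one. The upper bounds are proved for the uniform design only. When (3.1) holds but $M_j/j$ is unbounded, our bounds on $\log n^*$ differ by the factor $\omega_s^C$. Removing this factor, and treating dependent designs, are left open.

## Appendix: technical proofs

The constants $c$ and $C$ may change from line to line, and $s$ is always sufficiently large. We use Gaussian concentration and isoperimetry, hypercontractivity, and the Sudakov–Fernique inequality (Ledoux and Talagrand (1991)). We also use the dimension-free Gaussian Poincaré inequality $\|f-Ef\|_q\le C_q\|\nabla f\|_q$ for $q\ge1$ (Pisier (1986)).

### A.1. The unmatched part of the mean

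In A.1–A.3, functions on the cube are also viewed as functions of the standard normal vector $z$. The symbols $\nabla$ and $\partial_j$ refer to $z$, and $\nabla_x$ refers to $x$. A Lipschitz bound in $x$ implies the same bound in $z$. Let $\Pi_K$ be the projection onto degrees at most $K$. Since $\|\nabla f\|_2^2=\sum|\alpha|\,|f_\alpha|^2$,

$$
\|f-\Pi_{K-1}f\|_2^2\le\|\nabla f\|_2^2/K. \tag{A.1}
$$

Call $f$ *$D$-regular* if $f=\phi h$, where $\phi$ is a real polynomial in $z$ of degree at most $D$ with $\|\phi\|_2=1$, and $h$ is a complex $D$-Lipschitz function with $|h|\le D$. Put $N=D\sum_{j=0}^D\|\nabla^j\phi\|_{\rm HS}$. Taylor's formula and hypercontractivity give

$$
|f|\le N,\qquad |f(z+y)-f(z)|\le N(z)|y|(1+|y|)^D,\qquad \|N\|_8+\|\nabla f\|_2\le C_D. \tag{A.2}
$$

**Lemma 1.** *Let $s^{1/3}\le K\le s$ and $\eta=(s/K^3)^{1/2}$. Suppose that $r$ depends on at most $2s$ coordinates, $\nabla_xr$ is $2L$-Lipschitz, and $\|\Pi_Kr\|_2\le s^{-2}$. Then $\max_j\|\partial_jr\|_2^2\le C/K$ and $v:=\operatorname{Var}(r)\le Cs/K^2$. There is $c_1=c_1(L)\in(0,1]$ such that, for every $D$-regular $f$,*

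$$
\big|E\{fe^{it(r-Er)}\}-e^{-t^2v/2}Ef\big|\le C_D(|t|+t^2)\eta,\qquad t\in\mathbb R, \tag{A.3}
$$

$$
\big|e^{-\lambda^2v/2}E\{fe^{\lambda(r-Er)}\}-Ef\big|\le C_D\,\eta^{1/4},\qquad -c_1\le\lambda\le c_1. \tag{A.4}
$$

**Proof.** *Step 1: first derivatives.* Write $\dot r_j=\partial r/\partial x^j$, so that $\partial_jr=\Phi'(z^j)\dot r_j$. Let $a_j=E_j\partial_jr$. Changing the $j$-th coordinate changes $\dot r_j$ by at most $2L$. Hence

$$
|\dot r_j|\le C(1+|a_j|),\qquad |\nabla\partial_jr|\le2L+|\dot r_j|\quad\text{a.e.}
$$

Also $\|\Pi_{K-1}\partial_jr\|_2^2\le Ks^{-4}\le s^{-3}$. By (A.1),

$$
\|\partial_jr\|_2^2\le s^{-3}+C(1+\|\partial_jr\|_2^2)/K.
$$

Thus $\|\partial_jr\|_2^2\le C/K$, and $v\le s^{-4}+\|\nabla r\|_2^2/K\le Cs/K^2$.

*Step 2: a martingale representation.* Let $B$ be a standard Brownian motion in $\mathbb R^p$, and put $T_uf(y)=Ef(y+B_{1-u})$. The identity $\|T_uf(B_u)\|_2^2=\sum u^{|\alpha|}f_\alpha^2$ gives

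$$
\|T_ua_j(B_u)\|_2^2\le\|T_u\partial_jr(B_u)\|_2^2\le s^{-3}+Cu^K/K. \tag{A.5}
$$

Each $a_j$ is $2L$-Lipschitz. For $u=1-K^{-1/2}$, the variable $a_j(B_1)-T_ua_j(B_u)$ is therefore sub-Gaussian with variance proxy $4L^2K^{-1/2}$. At most $2s$ of the $a_j$ are nonzero, so

$$
E\max_j|a_j|\le C(K^{-1/2}\log s)^{1/2}+\{2s(s^{-3}+Ce^{-\sqrt K})\}^{1/2}\le C.
$$

The function $\Gamma=2L+\max_j|\dot r_j|$ is thus $2L$-Lipschitz with bounded mean, whence $Ee^{4\Gamma}\le C$. The formula for $\partial_jr$ shows that

$$
|\nabla r(z')-\nabla r(z)|\le\Gamma(z)|z'-z|\qquad\text{for all }z,z'.
$$

Let $\xi_u=T_u\nabla r$. For a continuous path $w$ on $[0,1]$, define

$$
\Lambda(w)=\sup_uT_u\Gamma(w_u),\qquad \ell(w)=\int_0^1|\xi_u(w_u)|\,du,\qquad S(w)=\int_0^1|\xi_u(w_u)|^2du.
$$

The preceding bound and Doob's inequality give

$$
|\xi_u(y)-\xi_u(w_u)|\le\Lambda(w)|y-w_u|\ \text{ for all }y,\qquad Ee^{4\Lambda(B)}\le C. \tag{A.6}
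$$

When no argument is shown, $\xi_u$ is evaluated at $B_u$. The martingale $I_u=\int_0^u\xi\cdot dB$ has $I_1=r(B_1)-Er$, so $ES(B)=v$. By (A.5) and $\eta\ge1/s$, and by the Poincaré and Hölder inequalities,

$$
\int_0^1\|\xi_u\|_2\,du\le C\eta,\qquad
\big\||\xi_u|^2-E|\xi_u|^2\big\|_{4/3}\le C\|\Lambda(B)\|_4\|\xi_u\|_2\le C\|\xi_u\|_2. \tag{A.7}
$$

In particular, $E\ell(B)+E|S(B)-v|\le C\eta$.

*Step 3: proof of (A.3).* Put $f_u=T_uf(B_u)$ and $F(u)=E(f_ue^{itI_u})$. By Itô's formula,

$$
F'(u)=itE\{T_u\nabla f(B_u)\cdot\xi_u\,e^{itI_u}\}-\tfrac12t^2E(f_u|\xi_u|^2e^{itI_u}).
$$

By (A.2) and (A.7), this differs from $-\frac12t^2E|\xi_u|^2F(u)$ by at most $C_D(|t|+t^2)\|\xi_u\|_2$. Solving the linear differential equation with $F(0)=Ef$ gives (A.3).

*Step 4: proof of (A.4).* For fixed $r$, the field $\xi$ is bounded and Lipschitz. Let $\widetilde B$ solve $d\widetilde B_u=dB_u+\lambda\xi_u(\widetilde B_u)\,du$ with $\widetilde B_0=0$. By Girsanov's theorem,

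$$
e^{-\lambda^2v/2}E\{fe^{\lambda(r-Er)}\}=E\{f(\widetilde B_1)U\},\qquad U=e^{\lambda^2\{S(\widetilde B)-v\}/2}.
$$

For any path $w$ and $|\lambda|\le1$, (A.6) and Gronwall's inequality give

$$
\begin{aligned}
\|\widetilde B-w\|_\infty&\le\{\|B-w\|_\infty+\ell(w)\}e^{\Lambda(w)},\\
|S(\widetilde B)-S(w)|&\le2\Lambda(w)\ell(w)\|\widetilde B-w\|_\infty+\Lambda(w)^2\|\widetilde B-w\|_\infty^2 .
\end{aligned} \tag{A.8}
$$

We use (A.8) twice. First, for a large constant $C$, the set of paths with $\Lambda+\ell+|S-v|\le C$ has Wiener measure at least $1/2$. Let $\varrho$ be the uniform distance from $B$ to this set. The Cameron–Martin norm dominates the uniform norm, so Gaussian isoperimetry gives $P(\varrho>y)\le e^{-y^2/2}$. By (A.8),

$$
\|\widetilde B-B\|_\infty\le C(1+\varrho),\qquad |S(\widetilde B)-v|\le C(1+\varrho)^2.
$$

Hence $\|U\|_4\le C$ if $c_1$ is small, and $\|f(\widetilde B_1)\|_4\le C_D$ by (A.2). Consequently $\|f(\widetilde B_1)U-f(B_1)\|_2\le C_D$.

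Second, by Markov's inequality, the event

$$
\mathcal E=\{e^{\Lambda(B)}\le\eta^{-1/8},\ \ \ell(B)\le\eta^{1/2},\ \ |S(B)-v|\le\eta^{1/2}\}
$$

satisfies $P(\mathcal E^c)\le C\eta^{1/2}$. On $\mathcal E$, (A.8) with $w=B$ gives $\|\widetilde B-B\|_\infty\le\eta^{3/8}$ and $|S(\widetilde B)-v|\le4\eta^{1/2}$. Thus $|f(\widetilde B_1)U-f(B_1)|\le C_DN(B_1)\eta^{3/8}$ on $\mathcal E$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $C_D\eta^{1/4}$ to the expectation. ∎

### A.2. From quantile gradients to transforms of the noise

Put $\chi_t(x)=E(e^{it\varepsilon}\mid X=x)$ and, when $M_j<\infty$, $\mu_j(x)=E(\varepsilon^j\mid X=x)$. Let $\mathcal V_{l,D}$ be the unit sphere of the real span of those $H_\alpha$ with $|\alpha|\le D$, $\alpha_l\ge1$, and $\alpha$ supported on $\mathcal A^*$.

**Lemma 2.** *The function $\chi_t$ is $C|t|$-Lipschitz, and $\mu_j$ is $CjM_j^j$-Lipschitz. There are constants $D,J,c_2>0$ and $t_1,\dots,t_J$ such that, if $l\in\mathcal A^*$ and $\|m-E_lm\|_2\le c_2$, then:*

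*(a) $|E(\phi\chi_{t_i})|\ge c_2$ for some $\phi\in\mathcal V_{l,D}$ and $i\le J$;*

*(b) under (3.1), $|E(\phi\mu_j)|\ge c_2$ for some $\phi\in\mathcal V_{l,D}$ and $j\le J$.*

**Proof.** Let $R_\tau=Q_\tau-m$. Given $x$, a unit vector can be written as $e=e'-e''$, where $|e'|,|e''|\le1$ and both $x+e'/2$ and $x+e''/2$ lie in the cube. Taylor's formula gives

$$
|e'\cdot\nabla_xR_\tau(x)|\le2|R_\tau(x+e'/2)|+2|R_\tau(x)|+L/2,
$$

and likewise for $e''$. The $L^j(d\tau)$ norm of $e\cdot\nabla_xR_\tau(x)$ is therefore at most $(8+L)M_j$. Since $\chi_t=\int e^{itR_\tau}d\tau$ and $\mu_j=\int R_\tau^j\,d\tau$, Hölder's inequality yields the Lipschitz bounds.

If $f$ has an $L$-Lipschitz derivative on $[0,1]$ and $0<a\le1/2$, comparison with difference quotients of step $a$ gives $\|f'\|_2\le3\|f-\int f\|_2/a+La/2$. Apply this in the $l$-th coordinate with $a=\min(1/2,\kappa/L)$, and put $\sigma=a\kappa/12$. Assumption 2 gives $\int\|Q_\tau-E_lQ_\tau\|_2^2\,d\tau\ge4\sigma^2$. If $c_2\le\sigma$, then

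$$
\int_0^1\|R_\tau-E_lR_\tau\|_2^2\,d\tau\ge\sigma^2.
$$

Obtain $X'$ from $X$ by resampling the $l$-th coordinate. The 2-Wasserstein distance $\mathcal W$ between the noise laws at $X$ and $X'$ is the $L^2$ distance between their quantile functions. Hence $E\mathcal W^2\ge2\sigma^2$ and $\mathcal W\le2M_2$, so $P(\mathcal W\ge\sigma)\ge\sigma^2/(4M_2^2)$.

Consider all pairs of laws that obey the moment bounds and are at Wasserstein distance at least $\sigma$. This set is compact in the Wasserstein metric, because $M_3<\infty$. Values of the characteristic function are continuous functionals that separate laws. By compactness, finitely many of them separate all these pairs by a fixed amount. Therefore $\|h-E_lh\|_2\ge c$, where $h$ is the real or imaginary part of some $\chi_{t_i}$.

Under (3.1), every $M_j$ is finite, so the moments are continuous on the same set. Monotonicity gives $\sum M_{2j}^{-1}=\infty$. By Carleman's theorem (Akhiezer (1965)), a law whose $L^{2j}$ norms have a divergent sum of reciprocals is determined by its moments. Thus $\|h-E_lh\|_2\ge c$ also holds for some $h=\mu_j$ with $j\le J$.

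In either case, $h$ is $C$-Lipschitz and depends only on the coordinates in $\mathcal A^*$. By (A.1), $\|\Pi_D(h-E_lh)\|_2\ge c/2$ for a constant $D$. Take $\phi$ to be this projection, normalized. ∎

### A.3. Proof of Theorem 1

Take $D$, $J$ and $t_i$ from Lemma 2. For the Laplace tuning, put

$$
\lambda_0=c_3/\omega_s,\qquad u_0=c_4\omega_s^{-J},\qquad \lambda_i=iu_0\lambda_0\quad(1\le i\le J),
$$

with small constants $c_3\le\min\{c_1/4,1/(4e)\}$ and $c_4\le1/J$. Then

$$
\lambda^jM_j^j/j!\le4^{-j}\qquad\text{for }0\le\lambda\le\lambda_0,\ 1\le j\le s. \tag{A.9}
$$

If the Laplace degree exceeds $\sqrt s$, part (ii) follows from part (i). We may therefore assume $s^{1/3}\le K\le\sqrt s$ for both tunings.

*Sampling error.* For a variable of variance at most $\sigma^2$, the median of $\lceil8\log(1/\delta')\rceil$ block means has error at most $\Delta$ with probability $1-\delta'$, given $C(1+\sigma^2/\Delta^2)\log(1/\delta')$ observations (Lugosi and Mendelson (2019)).

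Functions in $\mathcal F$ oscillate by at most $Ls$, and $m\in\mathcal F$. The variances in step 1 of the algorithm are thus at most $Cs^2$. If all errors in that step are at most $\Delta$, then step 2 succeeds, $|\widehat m_\alpha-m_\alpha|\le3\Delta$ for $|\alpha|\le K$, and $|m-E_l\widehat m|\le2Ls+1$. For the Laplace tuning we also have $\lambda_0M_{2K}\le s$. Given the first half of the sample, the variances in step 3 are then at most $(Cs)^{2K}$.

At most $Cp(p+1)^K$ quantities are estimated. By a union bound, all errors are at most $\Delta$ with probability $1-\delta$, provided that

$$
n\ge\exp(CK\log s)\log(p/\delta).
$$

This is the stated sample size. On this event, no uninformative variable is selected.

*Reduction.* Suppose that some $l\in\mathcal A^*$ is not selected. Then $|\theta_{l,\alpha,\psi}|\le2\Delta$ for all the tested $\alpha$ and $\psi$. The identity transformation gives $|m_\alpha|\le2\Delta$ when $\alpha_l\ge1$ and $|\alpha|\le K$. Hence $r=m-E_l\widehat m$ satisfies

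$$
\|\Pi_Kr\|_2\le3\Delta(2s+1)^{K/2}\le s^{-2},
$$

and Lemma 1 applies. Moreover,

$$
\|m-E_lm\|_2=\|r-E_lr\|_2\le\|\partial_lr\|_2\le CK^{-1/2},
$$

so Lemma 2 applies too. For all $\phi\in\mathcal V_{l,D}$ and $\psi\in\Psi$, our supposition implies

$$
|E\{\phi\,\psi(r+\varepsilon)\}|\le2s^{-K}(s+1)^{D/2}. \tag{A.10}
$$

We show that this is impossible.

*Fourier tuning.* Since $v\le CC_0^{-2}\log s$, a large $C_0$ ensures $e^{-t_i^2v/2}\ge s^{-1/8}$ for all $i$. Take $\phi$ and $t=t_i$ from Lemma 2(a). By (A.3),

$$
|E\{\phi e^{it(r+\varepsilon)}\}|=|E(\phi\chi_te^{itr})|\ge c_2s^{-1/8}-Cs^{-1/4}(\log s)^{3/4}.
$$

This contradicts (A.10) for the sine or the cosine.

*Laplace tuning.* Let $h_\lambda=\sum_{b=0}^K\lambda^b\mu_b/b!$. By (A.9) and Lemma 2, it is bounded by $2$ and $C$-Lipschitz for $0\le\lambda\le\lambda_0$. Take $\phi$ and $j$ from Lemma 2(b), and write

$$
\pi(u)=E(\phi h_{u\lambda_0})=\sum_b\pi_bu^b.
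$$

Then $\pi_0=0$, $|\pi_b|\le4^{-b}$, and $|\pi_j|\ge c\omega_s^{-J}$. The $j$-th forward difference of $\pi$ at zero, with step $u_0$, equals $u_0^j\{j!\pi_j+O(u_0)\}$. For small $c_4$, some $\lambda\in\{\lambda_1,\dots,\lambda_J\}$ therefore satisfies $|E(\phi h_\lambda)|\ge c\omega_s^{-J(J+1)}$.

Now $\eta^{1/4}\le(C_0\omega_s^{C_0})^{-3/8}$ and $|Er|\le1$. For large $C_0$, (A.4) gives

$$
|E(\phi h_\lambda e^{\lambda r})|\ge c\omega_s^{-J(J+1)}\ge c/K. \tag{A.11}
$$

It remains to account for truncation. Expanding in powers of $r$ and using (A.9),

$$
\big|E\{\psi_\lambda(r+\varepsilon)\mid X\}-h_\lambda e^{\lambda r}\big|
\le\sum_{a+b>K}\frac{|\lambda r|^a}{a!}4^{-b}\le2^{1-K}e^{2|\lambda r|}.
$$

By (A.4) with $f=1$ and exponents $\pm4\lambda$, the right side has $L^2$ norm at most $C2^{-K}e^{4\lambda^2v}$. Since $v\le CK$, with $C$ depending only on $L$, this is at most $Ce^{-K/2}$ for small $c_3$. Together with (A.11), this contradicts (A.10). The constants are chosen in the order $c_3,c_4,C_0$. ∎

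### A.4. A smooth function that looks like noise

From here on, derivatives are ordinary Euclidean derivatives, and constants do not depend on $\kappa$.

**Lemma 3.** *Let $k$ be even, with $4\le k\le\sqrt d$. There is a random function $G$ on $[0,1]^d$ such that $G(\mathbf1-x)=G(x)$, $|\nabla G|\le C\sqrt k$, and $\nabla G$ is $Ck/\sqrt d$-Lipschitz, with the following property. Let the $X_i$ be uniform and the $\zeta_i$ standard normal, all independent of each other and of $G$. The total variation distance between $(X_i,G(X_i))_{i\le n}$ and $(X_i,\zeta_i)_{i\le n}$ tends to zero as $d\to\infty$, uniformly in $k$ and $n\le d^{k/5}$.*

**Proof.** *Step 1: a Gaussian field.* Fix a smooth cutoff $\chi$ that equals one on $[1/2,2]$ and is supported in $[1/4,3]$. With independent standard normal coefficients $\gamma_{i_1\dots i_k}$, define on $\mathbb R^d$

$$
V(u)=\chi(|u|)\,|u|^{-k}\sum\gamma_{i_1\dots i_k}u_{i_1}\cdots u_{i_k}.
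$$

This is the spherical $k$-spin field, extended radially. Apart from the cutoff, its covariance is the $k$-th power of $\langle u,u'\rangle/(|u||u'|)$. On the diagonal, this cosine equals one and its first derivatives vanish. In Faà di Bruno's formula for a derivative of order $2j$, only partitions with at most $j$ blocks therefore contribute. Hence, for unit vectors $e_1,\dots,e_j$,

$$
\|\partial_{e_1}\cdots\partial_{e_j}V(u)\|_2\le Ck^{j/2},\qquad j\le3. \tag{A.12}
$$

Put $a=C_1\sqrt{kd}$, $b=a\sqrt k$, and $\vartheta(t)=\min(bt^2,at)$. Call $u$ *good* if

$$
|\nabla V(u)|\le a,\qquad |V(u+w)-V(u)-\nabla V(u)\cdot w|\le\vartheta(|w|)\quad\text{for all }w\in\mathbb R^d.
$$

For large $C_1$, each fixed $u$ with $|u|\le2$ is good with probability at least $1-e^{-d}$. To see this, consider the processes

$$
\partial_eV(u),\qquad \partial_e^2V(u+k^{-1/2}w),\qquad V(u+tw)-V(u),
$$

indexed by $|e|,|w|\le1$. By (A.12), their standard deviations and their Lipschitz constants as maps into $L^2$ are at most $\sigma=C\sqrt k$, $Ck$ and $Ct\sqrt k$, respectively. By the Sudakov–Fernique inequality and concentration, each has supremum norm at most $C\sigma\sqrt d$, except with probability $e^{-2d}$.

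The first process controls the gradient, and the second controls displacements of length at most $k^{-1/2}$. The third, used for $O(\log k)$ dyadic values of $t$, controls lengths between $k^{-1/2}$ and $5$. Longer displacements are then covered, because $V(u+w)=0$ for $|w|\ge5$.

*Step 2: regularization.* Let $V_1(u)=\inf_w\{V(w)+3a|u-w|\}$, the largest $3a$-Lipschitz minorant of $V$. If $u$ is good, then $w\mapsto V(u)+\nabla V(u)\cdot w-\vartheta(|w|)$ is a $3a$-Lipschitz minorant of $V(u+\cdot)$. Therefore

$$
q^-\le V_1\le q^+,\qquad q^\pm(u+w)=V(u)+\nabla V(u)\cdot w\pm b|w|^2.
$$

Define

$$
f_\mu(u)=\inf_w\Big\{f(w)+\frac{|u-w|^2}{2\mu}\Big\},\qquad f^\mu=-(-f)_\mu .
$$

For bounded uniformly continuous $f$, the function $(f_{2\mu})^\mu$ has a $\mu^{-1}$-Lipschitz gradient (Lasry and Lions (1986)). Following Bernard (2010), set $V_2=((V_1^\mu)_{2\mu})^\mu$, with $\mu=1/(4b)$.

These operations preserve order, evenness and Lipschitz bounds. They send the quadratic $c+|w-w_0|^2/(2\beta)$, with $\beta=\pm2\mu$, successively to those with parameters $\beta-\mu$, $\beta+\mu$ and $\beta$. Their composition thus fixes $q^\pm$, and $V_2=V$ at every good point.

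Set $u(x)=(12/d)^{1/2}(x-\mathbf 1/2)$ and $G(x)=V_2(u(x))$. The symmetry and the derivative bounds follow.

*Step 3: the sampled values.* The points $u_i=u(X_i)$ have norm at most $\sqrt3$. By Hoeffding's inequality and Step 1, they all have norm at least $1/2$ and are all good, except with probability $2ne^{-cd}$.

Given points of such norms, $(V(u_i))_{i\le n}$ is $N(0,\Sigma)$, with $\Sigma_{ii}=1$ and $|\Sigma_{ij}|\le|4\langle u_i,u_j\rangle|^k$. By Pinsker's inequality, its total variation distance from $N(0,I)$ is at most $2\|\Sigma-I\|_{\rm HS}$. Hoeffding's inequality also gives $E\langle u_1,u_2\rangle^{2k}\le(Ck/d)^k$. The distance in the lemma is therefore at most

$$
Cne^{-cd}+2n(Ck/d)^{k/2}\le Cd^{\sqrt d}e^{-cd}+2(Cd^{-1/20})^k\to0.\qquad∎
$$

### A.5. Proof of Theorem 2

Let $d=s-1$, and let $\zeta$ be standard normal.

**Lemma 4.** *Let $k$ be as in Lemma 3, and let $0<A\le\sqrt d/k$. Let $f_0$ be a probability density, positive and smooth on an open interval and zero outside it. Suppose that $f_0\le C$ and $|f_0'|\le Cf_0$ on this interval, and that $(\int|e|^jf_0)^{1/j}\le CM_j$ for all $j$. Let $W(e,v)$ be smooth, tend to zero as $e$ approaches the ends of the interval, and satisfy*

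$$
|\partial_e^i\partial_v^jW(e,v)|\le Cf_0(e)\quad(i+j\le2),\qquad \inf_v\int W(e,v)^2de\ge c, \tag{A.13}
$$

$$
EW(y-A\zeta,\ \zeta/\sqrt k)=0\qquad\text{for all }y. \tag{A.14}
$$

*Then $n^*(p,s)>d^{k/5}$ for all large $s$, provided that $\kappa$ is below a positive constant.*

**Proof.** Let $F_0$ be the distribution function of $f_0$. For a small constant $\epsilon_0$ and $0\le u\le\epsilon_0$,

$$
F(e;u,v)=F_0(e)+uW(e,v)
$$

is a distribution function with density between $f_0/2$ and $2f_0$. All its first and second partial derivatives are $O(f_0(e))$. By implicit differentiation, its quantile $q_\tau(u,v)$ has first and second derivatives in $(u,v)$ bounded by $C$, uniformly in $\tau$. Moreover,

$$
\int_0^1(\partial_uq_\tau)^2d\tau=\int\frac{W^2}{\partial_eF}\,de\ge c. \tag{A.15}
$$

With $G=G(x^1,\dots,x^d)$ from Lemma 3, define two models, indexed by $\iota\in\{0,1\}$:

$$
Q_\tau^{\iota}(x)=c_5\Big\{\sum_{j\le d}x^j+AG+q_\tau\big(\iota\epsilon_0x^s,\ G/\sqrt k\big)\Big\}.
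$$

The gradients of $AG$ and $G/\sqrt k$ are $C$-Lipschitz, and are bounded by $C\sqrt d$ and $C$, respectively. Thus Assumptions 1 and 3 hold for a small constant $c_5$. The symmetry of $G$ gives $Eg_\tau^j=c_5$ for $j\le d$. Together with (A.15), this verifies Assumption 2 for small $\kappa$. The active set is $\{1,\dots,s-1\}$ when $\iota=0$, and $\{1,\dots,s\}$ when $\iota=1$.

Replace the sampled values of $G$ by independent standard normal variables. By (A.14), the conditional distribution function of $Y/c_5-\sum_{j\le d}X^j$ becomes $EF_0(y-A\zeta)$ in both models. By Lemma 3, the two laws of the original data, averaged over $G$, are at total variation distance $o(1)$ for $n\le d^{k/5}$. No selector can then succeed with probability $2/3$ under both. ∎

**Proof of Theorem 2(i).** Let $f_0$ be uniform on $(-1,1)$. Let $k$ be the largest even integer not exceeding $d^{1/3}$, and let $A=\sqrt k$. Fix a nonzero smooth odd function $\beta$ with compact support in $(-1,1)$. With $w(v)=(1+v^2)^{-1/2}$, put

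$$
W(e,v)=w(v)\beta'(e)+\{vw(v)-w'(v)/k\}\beta(e).
$$

The derivative bounds in (A.13) are immediate. Since $\int\beta\beta'=0$ and $w'=-vw^3$,

$$
\int W^2de\ge w^2\int(\beta')^2+v^2w^2\int\beta^2\ge c.
$$

Condition (A.14) follows by integrating the identity

$$
\frac{d}{dz}\big\{\Phi'(z)\,w(z/A)\,\beta(y-Az)\big\}=-A\,\Phi'(z)\,W(y-Az,\ z/A).
$$

Lemma 4 gives $\log n^*\ge cs^{1/3}\log s$. As $\int W\,de=0$, the variable $X^s$ does not affect the mean.

For the bound in $p$, let $P_j$ be the model in which $Y/c_5$ has conditional distribution function $F_0(e)+\epsilon_0x^j\beta'(e)$. As above, it satisfies Assumptions 1–3, with active set $\{j\}$. Its density is at most twice that of the unperturbed model. Hence any selector has $\sum_{j\le p}P_j^{n}(\widehat{\mathcal A}=\{j\})\le2^n$, and $2^{n^*}\ge2p/3$. ∎

**Proof of Theorem 2(ii).** Now $\sigma=2+\sum_jM_j^{-1}$ is finite. Define

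$$
b(t)=\min(1,t^{-2})\prod_j\min(1,M_j/t)\quad(t>0),\qquad b(0)=1.
$$

This function is positive and nonincreasing, and $b(t)\le\min(1,t^{-2})(M_j/t)^j$ for every $j$. Since $t^{-1}\log^+(t/M_j)\le1/M_j$, dominated convergence gives

$$
-\log b(t)=o(t)\qquad(t\to\infty). \tag{A.16}
$$

*The base density.* Normalize $b(|\cdot|)$ to be a density, and let $f_0$ be its convolution with the logistic density. Then

$$
c\,b(|e|)\le f_0(e)\le C,\qquad |f_0'|+|f_0''|\le Cf_0.
$$

Also $(\int|e|^jf_0)^{1/j}\le C(M_j+j)\le CM_j$, because $j/M_j\le\sigma$.

*A perturbation without low frequencies.* We use the product construction of Ingham (1934). With $\operatorname{sinc}e=\sin e/e$, put

$$
\Theta(e)=\operatorname{sinc}^2(e)\prod_j\operatorname{sinc}(e/M_j),\qquad W_0(e)=\Theta(4e)^2\cos\{(8\sigma+1)e\}.
$$

The function $\Theta$ is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $\sigma$. Hence $W_0$ is the characteristic function of a variable $\Xi$ with $1\le|\Xi|\le16\sigma+1$.

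We have $|\operatorname{sinc}e|\le\min(1,1/|e|)$, and the first two derivatives of $\operatorname{sinc}$ obey twice this bound. The product rule therefore gives

$$
|W_0^{(j)}(e)|\le Cb(4|e|)^2\le Cf_0(e),\qquad j\le2.
$$

*Exact cancellation.* Take $A=2\sqrt{\log d}$, and let $k$ be the largest even integer not exceeding $\sqrt d/A$. Put

$$
N_1(y)=EW_0(y-A\zeta),\qquad N_0(y)=Ef_0(y-A\zeta),\qquad \rho=N_1/N_0.
$$

Since $N_1(y)=E\exp(iy\Xi-A^2\Xi^2/2)$, we have $|N_1^{(j)}|\le Ce^{-A^2/2}=Cd^{-2}$ for $j\le2$. Splitting according to whether $|A\zeta|\le|y|/2$, and restricting to $|\zeta|\le1$, respectively, gives

$$
|N_1^{(j)}(y)|\le Cb(2|y|)^2+Ce^{-y^2/(8A^2)},\qquad N_0(y)\ge c\,b(|y|+A).
$$

If $|y|\le A^2$, then $N_0(y)\ge cb(2A^2)\ge ce^{-A^2/4}=c/d$ by (A.16). Hence $|N_1^{(j)}|/N_0\le C/d$.

If $|y|>A^2$, then $e^{-y^2/(8A^2)}\le e^{-|y|/8}\le b(2|y|)^2$, again by (A.16). Hence $|N_1^{(j)}|\le CN_0^2$, and

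$$
|N_1^{(j)}|/N_0\le C|N_1^{(j)}|^{1/2}\le C/d.
$$

As $|N_0'|+|N_0''|\le CN_0$, it follows that $|\rho|+|\rho'|+|\rho''|\le C/d$ on the whole line. Define

$$
W(e,v)=W_0(e)-f_0(e)\,\rho(e+A\sqrt k\,v).
$$

The derivative bounds in (A.13) hold because $A^2k\le d$. The integral bound holds because $W(\cdot,v)$ is within $C/d$ of the fixed nonzero function $W_0$ in $L^2(\mathbb R)$. Finally,

$$
EW(y-A\zeta,\ \zeta/\sqrt k)=N_1(y)-N_0(y)\rho(y)=0.
$$

Lemma 4 gives $\log n^*\ge(k/5)\log d\ge c(s\log s)^{1/2}$. ∎
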